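\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\s}{\boldsymbol{s}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\kb}{\boldsymbol{\kappa}}
\newcommand{\one}{\mathbf{1}}

\title{Short proofs of optimal approximation for\\
unconstrained non-submodular minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
El Halabi and Jegelka showed that the projected subgradient method approximately
minimizes the difference of a weakly DR-submodular and a weakly DR-supermodular
function, and that a better guarantee takes exponentially many queries. We give
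short, self-contained proofs of both halves of this result at full strength. For
the guarantee, we reduce their argument to two elementary inequalities and a
random threshold, with no dual description of the convex closure. For the lower
bound, we use a different instance, in which a single function value is lowered.
This removes their decomposition theorem and their concentration bound, and gives
a bound within a polynomial factor of exhaustive search. It also covers the case
where both functions are weakly DR-modular, which they left open.
\end{abstract}

\section{Introduction}

Learning problems that trade a cost against a benefit often come down to
minimizing a \emph{set function}. When the function is \emph{submodular}, its
Lov\'asz extension is convex, and a projected subgradient method (PGM) finds a
near-optimal set. In sparse learning and experimental design, however, returns
typically diminish only up to a factor. To cover such objectives,
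\citet{EJ20} studied the problem
\begin{equation}\label{eq:problem}
\min_{S\subseteq V}\; H(S):=F(S)-G(S),
\end{equation}
where $|V|=d$, the functions $F$ and $G$ are normalized and non-decreasing, $F$ is
\emph{$\alpha$-weakly DR-submodular}, and $G$ is \emph{$\beta$-weakly
DR-supermodular}. Their main result has two halves. For a minimizer $S^*$, PGM
reaches the value $F(S^*)/\alpha-\beta G(S^*)$ up to a vanishing error (their
Theorem~1 and Corollary~1). No algorithm with subexponentially many queries can
improve on this value (their Theorem~2). \emph{How much machinery do these two
statements need?}

The original guarantee is derived from a convex relaxation of $H$, described by a
linear program over affine minorants. Later work on online versions of the problem
builds on the same relaxation lemma \citep{Lin22,Yang25}. The original lower bound
follows \citet{Feige11} and \citet{IB12}. It hides a random bipartition and applies
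a Chernoff bound to each query. It then brings the hard function into the form
\eqref{eq:problem} through a decomposition theorem for arbitrary set functions,
with a separate construction for $\alpha=1$. We are not aware of a simpler
treatment of either half.

This paper makes the following contributions:
\begin{itemize}\setlength{\itemsep}{0pt}
\item a proof of the guarantee, for the same algorithm and step size, that uses
only the definition of the convex closure and applies to \emph{every} comparison
point;
\item a proof of the lower bound by counting, which gives $\Omega(2^d/d)$ queries
even when $F$ and $G$ are \emph{both} weakly DR-modular and can be queried
separately;
\item as a supplement, a scale-invariant lower bound, showing that neither of the
factors $1/\alpha$ and $\beta$ can be improved by a constant.
\end{itemize}
The two simplifications differ in kind. The lower bound has a different
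construction and analysis. The proof of the guarantee removes steps from the
original one, but introduces no new mechanism: it keeps the greedy inequality of
\citet{Edmonds70}, as relaxed by \citet{EJ20}, and the classical distance estimate
for subgradient steps (see, e.g., \citealp{Zinkevich03}). We prove both below, and
no proof in this paper relies on a cited result.

\section{Preliminaries}\label{sec:prelim}

This section fixes notation and recalls the function classes and the two
continuous extensions that occur in the statements.

\paragraph{Notation}
The ground set is $V=\{1,\dots,d\}$, and $\one_A\in\{0,1\}^d$ is the indicator
vector of $A\subseteq V$. For $P:2^V\to\R$ and $i\notin A$, we write
$P(i|A)=P(A\cup\{i\})-P(A)$. For $\x\in\R^d$, we write $\x(A)=\x^\top\one_A$.

\paragraph{Set function classes}
We call $P$ \emph{normalized} if $P(\emptyset)=0$, and \emph{non-decreasing} if all
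its marginals $P(i|A)$ are non-negative.

\begin{definition}[\citealp{Lehmann06,Bian17}]
Let $\alpha,\beta>0$, and consider the conditions
\begin{equation}\label{eq:wdr}
P(i|A)\ge\alpha P(i|B),\qquad P(i|B)\ge\beta P(i|A)
\qquad\text{for all }A\subseteq B,\ i\notin B.
\end{equation}
The function $P$ is \emph{$\alpha$-weakly DR-submodular} if the first holds,
\emph{$\beta$-weakly DR-supermodular} if the second holds, and
\emph{$(\alpha,\beta)$-weakly DR-modular} if both hold.
\end{definition}

In Problem~\eqref{eq:problem} we have $\alpha,\beta\in(0,1]$, and the assumption on
$G$ says that $-G$ is $\beta^{-1}$-weakly DR-submodular.

\paragraph{Continuous extensions}
Let $P$ be normalized and $\s\in[0,1]^d$. Order $V$ so that
$s_{j_1}\ge\dots\ge s_{j_d}$, breaking ties arbitrarily. The sets
$S_k=\{j_1,\dots,j_k\}$, $0\le k\le d$, are the \emph{prefixes} of $\s$. The
\emph{greedy vector} $\kb^P$ at $\s$ and the \emph{Lov\'asz extension}
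\citep{Lovasz83} are given by
\[
\kappa^P_{j_k}=P(j_k|S_{k-1}),\qquad p_L(\s)=(\kb^P)^\top\s .
\]
The \emph{convex closure} $p^-$ is the largest convex function on $[0,1]^d$ with
$p^-(\one_A)\le P(A)$ for all $A$. The closures of $H$, $F$ and $-G$ are denoted by
$h^-$, $f^-$ and $(-g)^-$.

\section{Approximately submodular minimization}

Fix an instance of Problem~\eqref{eq:problem}. We abbreviate the discrete and the
continuous benchmarks by
\[
U(A)=\tfrac1\alpha F(A)-\beta G(A),\qquad
u(\x)=\tfrac1\alpha f^-(\x)+\beta(-g)^-(\x).
\]
By the definition of the convex closure, $u(\one_A)\le U(A)$.

\subsection{Greedy vectors}

The parameters $\alpha$ and $\beta$ enter the guarantee through one inequality,
which is part of Lemma~1 of \citet{EJ20}.

\begin{lemma}\label{lem:greedy}
Every greedy vector $\kb$ of $H$ satisfies $\kb^\top\x\le u(\x)$ for all
$\x\in[0,1]^d$.
\end{lemma}

\begin{proof}
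Let $(P,c)$ be either $(F,\alpha)$ or $(-G,1/\beta)$. If $j_k$ is the last element
of a set $A$ in the ordering, then $A\setminus\{j_k\}\subseteq S_{k-1}$, so
$P(A)-P(A\setminus\{j_k\})\ge c\,\kappa^P_{j_k}$. By induction on $|A|$, we get
$P(A)\ge c\,\kb^P(A)$. Linear functions are convex, so
$p^-(\x)\ge c\,(\kb^P)^\top\x$. Divide by $c$ and add the two cases.
\end{proof}

\subsection{Algorithm and approximation guarantee}

PGM starts at any $\s^1\in[0,1]^d$. It obtains $\s^{t+1}$ by clipping each
coordinate of $\s^t-\eta\kb^t$ to $[0,1]$, where $\kb^t$ is the greedy vector of $H$
at $\s^t$. As in \citet{EJ20}, the parameters for $T$ iterations are
\[
L=F(V)+G(V),\qquad R=2\sqrt d,\qquad \eta=\frac{R}{L\sqrt T}.
\]
We assume $L>0$, since otherwise $F=G=0$. The greedy vectors of $F$ and $G$ have
non-negative entries summing to $F(V)$ and $G(V)$, so
$\|\kb^t\|_2\le\|\kb^t\|_1\le L$.

\begin{theorem}\label{thm:upper}
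Let $\hat\s$ minimize $h_L$ among $\s^1,\dots,\s^T$, and let $\hat S$ minimize $H$
among the prefixes of $\hat\s$. Then, for every $\x\in[0,1]^d$,
\[
\max\{h^-(\hat\s),\,H(\hat S)\}\;\le\; h_L(\hat\s)\;\le\;
\frac1\alpha f^-(\x)+\beta(-g)^-(\x)+\frac{RL}{\sqrt T}.
\]
\end{theorem}

\begin{proof}
Draw $\theta$ uniformly from $[0,1]$ and let $S=\{i:\hat s_i>\theta\}$. Then
$\E\one_S=\hat\s$. Since $S$ is a prefix, the greedy vector $\kb$ of $H$ at $\hat\s$
telescopes to $\kb(S)=H(S)$. Hence $h_L(\hat\s)=\E H(S)$. This average is at least
$H(\hat S)$, and it is at least $\E h^-(\one_S)\ge h^-(\hat\s)$ by convexity.

Suppose that the second inequality fails. As $RL/\sqrt T=\eta L^2$,
Lemma~\ref{lem:greedy} gives
$(\kb^t)^\top(\s^t-\x)\ge h_L(\s^t)-u(\x)>\eta L^2$ for every $t\le T$. Clipping
moves no coordinate away from $\x$, so
\[
\|\s^{t+1}-\x\|_2^2\;\le\;\|\s^t-\x-\eta\kb^t\|_2^2
\;<\;\|\s^t-\x\|_2^2-2\eta^2L^2+\eta^2L^2 .
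\]
The squared distance starts at no more than $d$, and in $T$ steps it drops by more
than $T\eta^2L^2=4d$. This is impossible.
\end{proof}

Choosing $\x$ to be any minimizer of $h^-$, fractional or not, gives Theorem~1 of
\citet{EJ20}. Choosing $\x=\one_A$ gives the following statement, whose case
$A=S^*$ is their Corollary~1.

\begin{corollary}\label{cor:sets}
For every $A\subseteq V$, we have
$H(\hat S)\le\frac1\alpha F(A)-\beta G(A)+\frac{RL}{\sqrt T}$.
\end{corollary}

Several steps of the original proof are absent here: the linear programming formula
for the convex closure, the comparison of $\kb$ with every feasible point of that
program, and the equivalence between minimizing $H$ and minimizing $h^-$. Rounding
needs no separate argument either. The standard threshold formula
$h_L(\hat\s)=\E H(S)$, used for rounding by \citet{HK12} and \citet{Lin22} among
others, yields both lower bounds on $h_L(\hat\s)$ at once.

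\subsection{Inapproximability result}

Theorem~2 of \citet{EJ20} states that, for $\alpha\beta<1$, $d>2$ and $\delta>0$,
guaranteeing expected value at most $U(S^*)-\delta$ takes exponentially many
queries. Such a statement has content only if some set reaches this target;
otherwise $F=G=0$ would prove it. We therefore make this requirement explicit.

A \emph{$q$-query algorithm} may be adaptive and randomized. It queries at most $q$
sets and outputs a set $\hat S$. We let a query $S$ return both $F(S)$ and $G(S)$,
so our lower bounds also hold when only $H(S)$ is returned.

\begin{theorem}\label{thm:lower}
Let $\alpha,\beta\in(0,1]$ with $\alpha\beta<1$, and let $d\ge2$ and $\delta>0$.
There is a family of $N=\binom{d}{\lfloor d/2\rfloor}\ge 2^d/(d+1)$ instances of
Problem~\eqref{eq:problem} with the following properties. In each instance, $F$ and
$G$ are $(\alpha,\beta)$-weakly DR-modular, the minimizer $S^*$ is unique, and
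$H(S^*)<U(S^*)-\delta$. Any $q$-query algorithm that achieves
\[
\E H(\hat S)\le\tfrac1\alpha F(S^*)-\beta G(S^*)-\delta
\]
on all of these instances has $q\ge N/2-1$.
\end{theorem}

The idea is that a function satisfying \eqref{eq:wdr} strictly still satisfies it
after one of its values is lowered slightly. The algorithm then has to guess which
value was lowered.

\begin{proof}
Choose $\rho>0$ with $\beta<\rho^m<1/\alpha$ for $m=1,\dots,d$. Any $\rho$ slightly
below $1$ works if $\beta<1$, and any $\rho$ slightly above $1$ works if $\alpha<1$.
For $c>0$ and each set $C$ of size $\lfloor d/2\rfloor$, let
\[
G(S)=\sum_{j=0}^{|S|-1}\rho^j,\qquad
F_C(S)=\begin{cases}G(S)-c&\text{if }S=C,\\ G(S)&\text{otherwise.}\end{cases}
\]
The marginals $G(i|A)=\rho^{|A|}$ are positive, and they satisfy \eqref{eq:wdr}
strictly whenever $A\subsetneq B$. For small enough $c$, these finitely many strict
inequalities also hold for every $F_C$. The case $A=B$ of \eqref{eq:wdr} follows
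from positivity. Thus $G$ and all $F_C$ are normalized, non-decreasing and
$(\alpha,\beta)$-weakly DR-modular.

The objective $H=F_C-G$ equals $-c$ at $S^*=C$ and $0$ elsewhere. The number
$U(C)=(1/\alpha-\beta)G(C)-c/\alpha$ is the same for all $C$, and is positive for
small enough $c$. Multiplying $G$ and $c$ by a common positive constant, we may
assume that $U(C)+c/2=\delta$. The target $U(S^*)-\delta$ is then $-c/2>H(S^*)$.
To meet it, the algorithm must output $C$ with probability at least $1/2$.

Fix the algorithm's random choices and run it on the pair $(G,G)$. It queries or
outputs at most $q+1$ sets. If $C$ is none of them, the run on $(F_C,G)$ is
identical and does not output $C$. Averaging over the random choices and a uniform
$C$ gives $1/2\le(q+1)/N$.
\end{proof}

The original proof gives $e^{\epsilon^2d/8}$ queries for some $\epsilon<1/2$, whereas
Theorem~\ref{thm:lower} is within a factor $O(d)$ of exhaustive search. Moreover,
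\citet{EJ20} asked whether the guarantee can be improved when $F$, as well as $G$,
is weakly DR-modular. Theorem~\ref{thm:lower} shows that their lower bound persists
in that case.

Both ingredients have precedents. Changing a symmetric function on one hidden set
is a classical source of matroid oracle lower bounds \citep{JK82}. Strict
inequalities are used to absorb a perturbation in the decompositions of
\citet[Lemma~3.1]{IB12} and \citet[Proposition~1]{EJ20}. We avoid computing the
slack in these inequalities by fixing the scale last.\footnote{That computation is
delicate. For $\alpha<1=\beta$ and $S^*=C$, the final display in the original proof
of Theorem~2 evaluates to $\alpha\delta d/(d-2)$, which is positive rather than
negative. Scaling down the hard function there repairs the sign.}

\subsection{Extension to relative improvements}

In Theorem~\ref{thm:lower}, as in the original result, the instance is scaled to fit
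$\delta$. One may also ask for a statement that is invariant under scaling. The
next theorem provides one; it is not needed for the results above.

\begin{theorem}\label{thm:relative}
Let $\alpha,\beta,\epsilon\in(0,1]$ with $\alpha\beta<1$. There is a family of
instances of Problem~\eqref{eq:problem} with the following properties. In each
instance, $F$ is $(\alpha,\alpha)$-weakly DR-modular, $G$ is $(\beta,\beta)$-weakly
DR-modular, the minimizer $S^*$ is unique, $U(S^*)\ge0$, and
$G(S^*)\ge F(S^*)\ge\alpha\beta|H(S^*)|$. Any $q$-query algorithm that achieves
\[
\E H(\hat S)\le U(S^*)-\epsilon|H(S^*)|
\]
on all of these instances has $q+1\ge\frac{\epsilon\beta}{6}\,2^{\epsilon\alpha\beta d/12}$.
\end{theorem}

We prove this in Appendix~\ref{app:relative}, by letting $F$ and $G$ separate
gradually as $S$ approaches a hidden set. Since $U(S^*)\ge0$, the set $S^*$ reaches
the target. For a constant $\gamma\in(0,1]$, replacing $1/\alpha$ by
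$1/\alpha-\gamma$, or $\beta$ by $\beta+\gamma$, lowers the benchmark on these
instances by at least $\alpha\beta\gamma|H(S^*)|$. Either improvement therefore
takes $2^{\Omega(d)}$ queries.

\section{Conclusion}

The optimal approximation result of El Halabi and Jegelka has a short elementary
proof. PGM succeeds because, as long as it misses the benchmark, every step brings
it closer to the comparison point. No subexponential algorithm does better, because
for $\alpha\beta<1$ the defining inequalities leave room to hide the minimum at a
single set. This obstruction is present even when both functions are weakly
DR-modular.

\appendix

\section{Proof of Theorem~\ref{thm:relative}}\label{app:relative}

The construction adapts two known devices: a truncation that hides a random set
\citep{SF11}, and a modular term that controls curvature \citep{IJB13,SVW17}.

\begin{proof}
\emph{The instances.}
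Let $r=\epsilon\alpha\beta d/12$ and $\lambda=1/\beta-\alpha>0$. For $C\subseteq V$,
define
\begin{align*}
X(S)&=|S\cap C|-\beta|S\setminus C|, &
\psi(S)&=\max\{X(S)-r,\,0\},\\
F(S)&=|S|-(1-\alpha)\psi(S), &
G(S)&=|S|+(1/\beta-1)\psi(S).
\end{align*}
Both $F$ and $G$ are normalized. Using $1+(1-\alpha)\beta\le2-\alpha\le1/\alpha$, we
find that the marginals lie in the following intervals.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\psi(i|\cdot)$ & $F(i|\cdot)$ & $G(i|\cdot)$\\
\midrule
$i\in C$    & $[0,1]$      & $[\alpha,1]$   & $[1,1/\beta]$\\
$i\notin C$ & $[-\beta,0]$ & $[1,1/\alpha]$ & $[\beta,1]$\\
\bottomrule
\end{tabular}
\end{center}
So $F$ and $G$ are non-decreasing and weakly DR-modular with the stated parameters.
Direct substitution gives
\[
H(S)=-\lambda\psi(S),\qquad
U(S)=\frac{\lambda\beta}{\alpha}\bigl(|S|-\psi(S)\bigr).
\]
The family consists of the instances with $|C|>r$. In these, $S^*=C$ is the unique
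minimizer, $|H(C)|=\lambda(|C|-r)$, and $U(C)=\lambda\beta r/\alpha\ge0$. Since
$\lambda\beta\le1$, we also have $G(C)\ge F(C)\ge\alpha|C|\ge\alpha\beta|H(C)|$.

\emph{What the algorithm must achieve.}
For $|C|>r$, the assumed guarantee reads
\[
\E\psi(\hat S)\ge\epsilon(|C|-r)-\beta r/\alpha .
\]
For $|C|\le r$ this inequality holds as well, because its right side is negative.
Now let $C$ contain each element independently with probability $p=\beta/3$.
Averaging over $C$ gives
\begin{equation}\label{eq:need}
\E\psi(\hat S)\ge\frac{\epsilon\beta d}{3}-\frac{2r}{\alpha}=\frac{\epsilon\beta d}{6}.
\end{equation}

\emph{What the algorithm can achieve.}
By convexity, $2^{-\beta}\le1-\beta/2$. Since $1-p\ge2/3$, it follows that
$2p+(1-p)2^{-\beta}\le1+p-(1-p)\beta/2\le1$. For every fixed $S$, Markov's inequality
then gives
\[
\Pr[\psi(S)>0]\le2^{-r}\,\E\,2^{X(S)}
=2^{-r}\bigl(2p+(1-p)2^{-\beta}\bigr)^{|S|}\le2^{-r}.
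\]
Fix the algorithm's random choices and answer each query $S$ with $(|S|,|S|)$. This
run queries or outputs at most $q+1$ sets, which do not depend on $C$. If $\psi$
vanishes on all of them, the true run is identical and $\psi(\hat S)=0$. As
$\psi\le d$, a union bound gives $\E\psi(\hat S)\le d(q+1)2^{-r}$. Together with
\eqref{eq:need}, this yields $q+1\ge\frac{\epsilon\beta}{6}2^r$.
\end{proof}

\end{document}
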